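\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\remarkpar}{\medskip\noindent\textbf{Remark:} }
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Dynamic and Adaptive Regret Guarantees\\ for Projection-free Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

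\begin{document}
\maketitle

\begin{abstract}
A learner that accesses its decision set through $\cO(\log T)$ linear optimizations per round can still follow a changing environment. \citet{Wang23} showed that it can achieve dynamic regret $\cO(T^{3/4}(1+P_T)^{1/4})$ against comparators of path-length $P_T$, and regret $\cO(\tau^{3/4}+\sqrt{\tau\log T})$ on every interval of length $\tau$. We give a much shorter proof of these guarantees, by way of a simpler algorithm. First, we let the search direction of Online Frank-Wolfe decay geometrically. Expanding two squares then bounds its dynamic regret on every interval. Second, we average copies of this method with multiplicative weights. The result is a single inequality that contains both guarantees. The proof uses no blocking, inner loop, restart or interval covering, and it invokes no earlier regret bound or convergence theorem.
\end{abstract}

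\section{Introduction}

Over decision sets such as trace norm balls and matroid polytopes, minimizing a linear function is far cheaper than projecting. Projection-free online methods exploit this gap. The standard example is Online Frank-Wolfe (OFW), which has static regret $\cO(T^{3/4})$ with one linear optimization per round \citep{HK12}.

The setting is online convex optimization. In round $t$ the learner plays a point $\bx_t$ of a convex set $\K$, after which a convex loss $f_t$ is revealed. When the environment drifts, a fixed action is a weak benchmark, and two stronger measures are used. The \emph{dynamic regret} \citep{Zinkevich03} against $\bu_1,\dots,\bu_T\in\K$ is
\[
\text{D-Regret}_T(\bu_1,\dots,\bu_T)=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bu_t)\big).
\]
It is bounded in terms of the path-length $P_T=\sum_{t=2}^T\|\bu_t-\bu_{t-1}\|$, which the learner does not know. The \emph{strongly adaptive regret} \citep{HS07,DGS15} is
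\[
\text{SA-Regret}_T(\tau)=\max_{I}\ \max_{\bu\in\K}\ \sum_{t\in I}\big(f_t(\bx_t)-f_t(\bu)\big),
\]
where $I$ ranges over the intervals of length $\tau$ in $[T]$.

The main result of \citet{Wang23} is that a deterministic learner, using $\cO(\log T)$ linear optimizations per round on average, can guarantee
\begin{equation}\label{eq:target}
\text{D-Regret}_T=\cO\big(T^{3/4}(1+P_T)^{1/4}\big),\qquad
\text{SA-Regret}_T(\tau)=\cO\big(\tau^{3/4}+\sqrt{\tau\log T}\big).
\end{equation}
They state the first bound for an algorithm called POLD, and both bounds for a second algorithm called POLA. We prove \eqref{eq:target} under their assumptions and within their oracle budget. Our proof analyzes a new algorithm in place of POLD and POLA, and this is the source of the simplification.

The algorithm has one expert for each scale $\eps\in\{1/2,1/4,\dots\}$. For every scale, its regret on an interval $I$ against comparators of path-length $P_I$ turns out to be at most a constant times
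\[
\eps|I|+\frac{1+P_I}{\eps^3}+\frac{\log T}{\eps}.
\]
Both bounds in \eqref{eq:target} follow by choosing $\eps$ in the analysis.

\paragraph{Contributions.}
\begin{itemize}
\item We introduce a variant of OFW whose search direction forgets the past. A quadratic potential bounds its dynamic regret on all intervals in a few lines (Theorem~\ref{thm:base}). This is the new step.
\item We combine copies of it by a standard weighting scheme and obtain \eqref{eq:target} from one theorem (Theorem~\ref{thm:main}). The constants are explicit, the horizon need not be known, and the oracle budget holds in each round. Appendix~\ref{app} contains the entire proof.
\end{itemize}

\section{Related work}

We describe what the existing proofs require, and which of our ingredients are borrowed.

\subsection{Dynamic regret}

With projections, \citet{Zinkevich03} bounded dynamic regret by telescoping the squared distance to a moving comparator. \citet{ZLZ18} removed the need to know $P_T$ by aggregating a geometric grid of step sizes, all fed with the same gradient. We use both ideas.

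Without projections, \citet{Wang23} start from the method $\text{BOGD}_{\text{IP}}$ of \citet{GK22}. It groups the rounds into blocks and computes an \emph{infeasible projection} after each block. That subroutine has two nested loops: Frank-Wolfe steps move a feasible point towards an infeasible one, and the infeasible point is then pulled towards the feasible one. Each loop needs a termination bound, and the comparator's motion within blocks needs its own estimate. Our update can be read as performing each of these two moves once per round. The pair of points and the two moves are due to Garber and Kretzu. What we add is a joint potential under which neither loop has to converge. Offline, \citet{AN22} also couple an infeasible sequence to a linear optimization oracle through a quadratic drift argument.

Three recent papers simplify neighboring results. \citet{WGKT25} bound the static regret of constant-step OFW by a potential found through semidefinite programming, which compares the iterates with those of Follow the Regularized Leader (FTRL). \citet{Aggarwal26} replaces the infeasible projection by a single Frank-Wolfe loop with a short termination proof. That method still works in blocks, and its bound is stated for static regret. \citet{Wang26} reduce dynamic regret to switching regret, but their learner projects onto $\K$. We know of no earlier proof of \eqref{eq:target} simpler than that of \citet{Wang23}.

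\subsection{Adaptive regret}

The usual construction starts a fresh expert on each interval of a geometric cover \citep{DGS15}. POLA does so, and weights the experts by AdaNormalHedge \citep{LS15}. Its two guarantees come from two different decompositions of time into covering intervals.

With projections, \citet{ZJYY22} avoid restarts by using constant-step experts, and \citet{ZLY20} and \citet{Cutkosky20} unify the two measures by bounding dynamic regret on every interval. We follow them in both respects. Our weights follow the Prod rule \citep{CMS07} with one learning rate per expert \citep{GSE14,DGS15}, plus an additive term in the manner of Fixed Share \citep{HW98}. We claim no novelty for this scheme, and include its short analysis.

\begin{table}[t]
\centering
\small
\caption{Regret proofs for convex losses with a linear optimization oracle.}
\label{tab}
\smallskip
\begin{tabular}{llp{7.2cm}}
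\toprule
Source & Regret & Ingredients\\
\midrule
\citet{WGKT25} & static & potential built on an auxiliary FTRL sequence\\
\citet{Aggarwal26} & static & blocks, one inner loop\\
POLD \citep{Wang23} & dynamic & blocks, two nested inner loops, Hedge\\
POLA \citep{Wang23} & dynamic, adaptive & blocks, two nested inner loops, restarts, geometric covering, AdaNormalHedge\\
This paper & dynamic, adaptive & a sum of two squares, a sum of weights\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Summary.}
Table~\ref{tab} lists what each proof uses. Inserting the subroutine of \citet{Aggarwal26} into the original argument would remove one inner loop. The approach here also removes the other loop, the blocks, the restarts and the covering.

\section{Main results}

After fixing the assumptions, we present the expert algorithm, then the aggregated algorithm and its two consequences. All norms are Euclidean. For an interval $I=[a,b]$ of rounds and comparators $\bu_a,\dots,\bu_b$, write $P_I=\sum_{t=a+1}^b\|\bu_t-\bu_{t-1}\|$.

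\subsection{Assumptions}

\begin{assumption}\label{as:K}
The set $\K$ is convex and compact, with diameter at most $D$. The learner knows a point of $\K$ and can minimize linear functions over $\K$, with ties broken arbitrarily.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_t$ is convex with (sub)gradients bounded by $G$. That is, for all $\bx,\bu\in\K$,
\[
f_t(\bx)-f_t(\bu)\le\ip{\nabla f_t(\bx)}{\bx-\bu}\qquad\text{and}\qquad\|\nabla f_t(\bx)\|\le G .
\]
\end{assumption}

This is the form in which \citet{Wang23} use convexity and Lipschitz continuity. They also assume $0\le f_t\le1$, which we need only if $G$ or $D$ is unknown (see the end of Appendix~\ref{app}).

Replacing $\K$ by $\K/D$ and $f_t(\bx)$ by $f_t(D\bx)/(GD)$ divides regret by $GD$ and path-length by $D$. We therefore write the algorithms and proofs for $G=D=1$.

\subsection{Projection-free dynamic regret}

Algorithm~\ref{alg:base} keeps two moving averages, an action $\bx_t$ and a search direction $\bd_t$. Without the factor $1-\eps^2$ in \eqref{eq:d}, the direction would be $\bd_t=\bx_t-\bx_1+\eps^3\sum_{s<t}\bg_s$, which is that of constant-step OFW up to a shift of index. The factor keeps $\bd_t$ bounded, so the analysis can begin at any round.

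\begin{algorithm}[ht]
\caption{Leaky Frank-Wolfe (LFW)}
\label{alg:base}
\textbf{Input}: a scale $\eps\in(0,1/2]$\\
\textbf{Initialization}: any $\bx_1\in\K$, and $\bd_1=\mathbf{0}$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Output $\bx_t$ and receive a vector $\bg_t$
\STATE Compute $\bv_t\in\argmin_{\bv\in\K}\ip{\bd_t}{\bv}$ and set
\begin{align}
\bx_{t+1}&=(1-\eps^2)\,\bx_t+\eps^2\,\bv_t,\label{eq:x}\\
\bd_{t+1}&=(1-\eps^2)\,\bd_t+\eps^2\,(\bv_t-\bx_t+\eps\bg_t)\label{eq:d}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
Let Assumption~\ref{as:K} hold with $D=1$, and let $\bg_1,\bg_2,\dots$ be any vectors of norm at most $1$. Algorithm~\ref{alg:base} outputs points of $\K$, and for every interval $I$ and all comparators $\bu_t\in\K$,
\[
\sum_{t\in I}\ip{\bg_t}{\bx_t-\bu_t}\le 7\eps|I|+\frac{5(1+P_I)}{\eps^3}.
\]
\end{theorem}

\remarkpar With $\bg_t=\nabla f_t(\bx_t)$, $I=[T]$ and $\eta=\eps^3$, this is the bound $\cO(\eta^{1/3}T+\eta^{-1}(1+P_T))$ that \citet{Wang23} prove for $\text{BOGD}_{\text{IP}}$. In particular, $\eps=T^{-1/4}/2$ gives dynamic regret $\cO(T^{3/4}(1+P_T))$ with $T$ linear optimizations in total.

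\subsection{Improved projection-free dynamic regret}

The best scale depends on $|I|$ and $P_I$, so Algorithm~\ref{alg:meta} runs one copy of LFW for each scale in $\cH=\{1/2,1/4,1/8,\dots\}$. The copy with scale $\eps$ starts in round $1/(2\eps)$ and never stops. The scales active in round $t$ form the set $\cH_t=\{\eps\in\cH: 1/(2\eps)\le t\}$, which has $1+\lfloor\log_2t\rfloor$ elements.

\begin{algorithm}[ht]
\caption{Aggregated Leaky Frank-Wolfe}
\label{alg:meta}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE If $t\in\{1,2,4,\dots\}$, start a copy of LFW with scale $\eps=1/(2t)$ and weight $w_t^\eps=1$
\STATE Collect the output $\bx_t^\eps$ of each active copy and play
\begin{equation}\label{eq:play}
\bx_t=\frac{\sum_{\eps\in\cH_t}\eps\,w_t^\eps\,\bx_t^\eps}{\sum_{\eps\in\cH_t}\eps\,w_t^\eps}
\end{equation}
\STATE Send $\bg_t=\nabla f_t(\bx_t)$ to each active copy
\STATE For each $\eps\in\cH_t$, set $r_t^\eps=\ip{\bg_t}{\bx_t-\bx_t^\eps}$ and $w_{t+1}^\eps=(1+\eps r_t^\eps)\,w_t^\eps+1$
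\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:K} and~\ref{as:f}, Algorithm~\ref{alg:meta} plays points of $\K$, using one gradient and $1+\lfloor\log_2t\rfloor$ linear optimizations in round $t$. For every $T$, every interval $I\subseteq[T]$ of length $\tau$ and all comparators $\bu_t\in\K$,
\[
\sum_{t\in I}\big(f_t(\bx_t)-f_t(\bu_t)\big)\le 24\,GD\left(\tau^{3/4}\Big(1+\frac{P_I}{D}\Big)^{1/4}+\sqrt{\tau\ln(T+1)}\right).
\]
\end{theorem}

Taking $I=[T]$ and using $\ln(T+1)\le\sqrt T$ gives the first half of \eqref{eq:target}.

\begin{corollary}\label{cor:dyn}
Under Assumptions~\ref{as:K} and~\ref{as:f}, Algorithm~\ref{alg:meta} satisfies
\[
\textnormal{D-Regret}_T(\bu_1,\dots,\bu_T)\le 48\,GD\,T^{3/4}(1+P_T/D)^{1/4}.
\]
\end{corollary}

\subsection{Projection-free adaptive regret}

Taking a constant comparator in Theorem~\ref{thm:main} gives the second half of \eqref{eq:target}.

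\begin{corollary}\label{cor:ada}
Under Assumptions~\ref{as:K} and~\ref{as:f}, Algorithm~\ref{alg:meta} satisfies, for every $\tau\le T$,
\[
\textnormal{SA-Regret}_T(\tau)\le 24\,GD\big(\tau^{3/4}+\sqrt{\tau\ln(T+1)}\big).
\]
\end{corollary}

\remarkpar The two corollaries hold for the same run, as \citet{Wang23} state for POLA. In the May 2023 version of their paper, the proof of POLA's dynamic regret bound contains a term of order $\sqrt{T(1+P_T)\log T}$. This term is within the stated rate only when $P_T=\cO(T/\log^2T)$. Corollary~\ref{cor:dyn} holds for every $P_T$, because the logarithmic cost of aggregation is paid once, and not once per covering interval.

\section{Conclusion and future work}

Once the search direction of OFW is allowed to decay, the method can be analyzed much like gradient descent. The dynamic and adaptive guarantees of \citet{Wang23} then become two cases of one inequality. Our algorithm still solves $\cO(\log T)$ linear optimizations per round, so it does not answer their question of whether $\cO(1)$ suffice.

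\appendix

\section{Theoretical analysis}\label{app}

Throughout the three proofs, $G=D=1$.

\subsection{Proof of Theorem~\ref{thm:base}}

The updates \eqref{eq:x} and \eqref{eq:d} are convex combinations, and $\|\bv_t-\bx_t+\eps\bg_t\|\le3/2$ whenever $\bx_t\in\K$. By induction, $\bx_t\in\K$ and $\|\bd_t\|\le3/2$ for all $t$. Put $\by_t=\bx_t-\bd_t$ and $\bh_t=\bd_t-\eps\bg_t$. The updates become
\[
\by_{t+1}=\by_t+\eps^2\bh_t,\qquad \bd_{t+1}=\bd_t+\eps^2(\bv_t-\bx_t-\bh_t),
\]
where $\|\bh_t\|\le2$ and $\|\bv_t-\bx_t-\bh_t\|\le3$. For $\bu\in\K$, define the potential
\[
\Phi_t(\bu)=\tfrac12\|\by_t-\bu\|^2+\tfrac12\|\bd_t\|^2 .
\]
Expand both squares, then substitute the definitions of $\by_t$ and $\bh_t$:
\begin{align*}
\frac{\Phi_{t+1}(\bu)-\Phi_t(\bu)}{\eps^2}
&\le\ip{\by_t-\bu}{\bh_t}+\ip{\bd_t}{\bv_t-\bx_t-\bh_t}+\frac{2^2+3^2}{2}\,\eps^2\\
&=\ip{\bd_t}{\bv_t-\bu}-2\ip{\bd_t}{\bh_t}-\eps\ip{\bg_t}{\bx_t-\bu}+\frac{13}{2}\,\eps^2 .
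\end{align*}
The first term is at most $0$ by the choice of $\bv_t$. The second satisfies $-2\ip{\bd_t}{\bh_t}\le2\eps\|\bd_t\|-2\|\bd_t\|^2\le\eps^2/2$. Therefore
\begin{equation}\label{eq:step}
\ip{\bg_t}{\bx_t-\bu}\le7\eps+\frac{\Phi_t(\bu)-\Phi_{t+1}(\bu)}{\eps^3}.
\end{equation}
Since $\|\by_t-\bu\|\le5/2$ on $\K$, each $\Phi_t$ is $(5/2)$-Lipschitz on $\K$ and takes values in $[0,17/4]$ there. Hence, for $I=[a,b]$,
\[
\sum_{t=a}^b\big(\Phi_t(\bu_t)-\Phi_{t+1}(\bu_t)\big)
\le\Phi_a(\bu_a)+\sum_{t=a+1}^b\big(\Phi_t(\bu_t)-\Phi_t(\bu_{t-1})\big)\le5(1+P_I).
\]
Summing \eqref{eq:step} over $I$ with $\bu=\bu_t$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Each active copy solves one linear optimization per round, which gives the oracle count. The next lemma gives feasibility and compares the learner with each copy.

\begin{lemma}\label{lem:meta}
Algorithm~\ref{alg:meta} plays points of $\K$. If the copy with scale $\eps$ is active throughout an interval $J\subseteq[T]$, then
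\[
\sum_{t\in J}r_t^\eps\le\eps|J|+\frac{2\ln(T+1)}{\eps}.
\]
\end{lemma}

Let $R=\sum_{t\in I}(f_t(\bx_t)-f_t(\bu_t))$, and note that each term is at most $1$. Fix $\eps\in\cH$. The rounds before its copy starts contribute at most $1/(2\eps)\le\eps^{-3}$. The other rounds of $I$ form an interval, possibly empty, on which convexity gives
\[
f_t(\bx_t)-f_t(\bu_t)\le r_t^\eps+\ip{\bg_t}{\bx_t^\eps-\bu_t}.
\]
Applying Lemma~\ref{lem:meta} and Theorem~\ref{thm:base} on that interval, we obtain
\begin{equation}\label{eq:master}
R\le8\eps\tau+\frac{6(1+P_I)}{\eps^3}+\frac{2\ln(T+1)}{\eps}\qquad\text{for every }\eps\in\cH .
\end{equation}
The theorem asserts that $R\le24\,\theta\tau$, where
\[
\theta=\Big(\frac{1+P_I}{\tau}\Big)^{1/4}+\Big(\frac{\ln(T+1)}{\tau}\Big)^{1/2}.
\]
If $\theta>1/2$, this follows from $R\le\tau$. Otherwise, choose $\eps\in\cH$ with $\theta\le\eps<2\theta$. Since $1+P_I\le\theta^4\tau$ and $\ln(T+1)\le\theta^2\tau$, inequality \eqref{eq:master} gives $R\le(16+6+2)\,\theta\tau$. \qed

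\subsection{Proof of Lemma~\ref{lem:meta}}

If all weights in round $t$ are at least $1$, then $\bx_t$ is a convex combination of points of $\K$. Thus $|r_t^\eps|\le1$, and all weights in round $t+1$ are at least $1$. By induction, these facts hold in every round. The choice \eqref{eq:play} ensures that
\begin{equation}\label{eq:zero}
\sum_{\eps\in\cH_t}\eps\,w_t^\eps\,r_t^\eps=0 .
\end{equation}
So the total weight, which starts at $1$, grows by $|\cH_{t+1}|\le t+1$ from round $t$ to round $t+1$, counting any new copy. It follows that $1\le w_t^\eps\le t^2$. Now let $J=[a,b]$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\sum_{t=a}^b(\eps r_t^\eps-\eps^2)\le\sum_{t=a}^b\ln(1+\eps r_t^\eps)\le\sum_{t=a}^b\ln\frac{w_{t+1}^\eps}{w_t^\eps}=\ln\frac{w_{b+1}^\eps}{w_a^\eps}\le2\ln(T+1).
\]
Dividing by $\eps$ proves the lemma. \qed

\remarkpar POLA does not need to know $G$, as it relies on $0\le f_t\le1$. Under that assumption, our algorithm can do without $G$ and $D$ too. Skip the rescaling, send each copy the gradient at its own output, and set $r_t^\eps=f_t(\bx_t)-f_t(\bx_t^\eps)\in[-1,1]$. Jensen's inequality gives \eqref{eq:zero} with $\le$ in place of $=$, which suffices for Lemma~\ref{lem:meta}. Algorithm~\ref{alg:base} commutes with dividing $\K$ and all $\bg_t$ by $M=\max\{1,G,D\}$, so Theorem~\ref{thm:base} holds with its right-hand side multiplied by $M^2$. Each round still contributes at most $1$ to $R$, and the proof of Theorem~\ref{thm:main} gives $R\le24M^2\theta\tau$.

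\end{document}
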